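# THE COST OF RANDOMIZED LABELS FOR ARBITRARY PROCEDURES IN PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In combining procedures for estimating a conditional probability, Yang (2000) keeps each class label with probability $\rho$ and otherwise replaces it by a coin toss. We ask how much this modification can cost. We show that any estimator designed for $m$ genuine observations can be converted to one that uses $n\ge 6m$ modified observations, with squared $L_2$ risk larger by at most $40(1-\rho^2)m^2/(\rho^4n^2)$. Nothing is assumed about the estimator, the conditional probability or the feature distribution, and the order of the penalty is optimal in $m$, $n$ and $\rho$. When the conditional probability is bounded away from 0 and 1, an explicit constant factor in sample size removes the penalty. In general, a minimax rate $n^{-\alpha}$ for estimation ($\alpha\le2$) becomes at worst $n^{-2\alpha/(2+\alpha)}$, and a rate $n^{-\gamma}$ for classification ($\gamma\le1$) becomes at worst $n^{-\gamma/(1+\gamma)}$. Both worst cases occur.

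*Key words and phrases:* Combining procedures, conditional probability, label noise, minimax rate, randomized response, U-statistic.

## 1. Introduction

This paper concerns the accuracy that is lost when class labels are randomized. Let $Z_i=(X_i,Y_i)$ be i.i.d., with $X_i$ having an unknown distribution $\mu$ on $\mathcal X$, $Y_i\in\{0,1\}$, and $f(x)=P\{Y_i=1\mid X_i=x\}$. For a known $0<\rho<1$, let $\widetilde Y_i$ equal $Y_i$ with probability $\rho$ and an independent fair coin toss otherwise. Equivalently, each label is flipped with probability $(1-\rho)/2$. The modified observations $\widetilde Z_i=(X_i,\widetilde Y_i)$ have conditional probability $g=\rho f+(1-\rho)/2$.

Yang (2000, Section 3.C) uses this modification to keep likelihoods away from zero. His Theorem 2 therefore bounds the risk of the combined procedure by the risks of the candidates at $g$, not at $f$. He remarks that the two are usually of the same order, and his minimax result uses convexity to keep the modified function in the class. In general the two risks are unrelated. A procedure that always returns a given $f\not\equiv1/2$ is perfect at $f$ and inconsistent at $g$.

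This suggests a question. *Given an arbitrary procedure, how closely can its performance on genuine labels be reproduced from modified labels alone?* Someone holding the genuine labels can avoid the modification by mixing under squared loss (e.g., Juditsky, Rigollet and Tsybakov (2008)). There is no such choice under random classification noise (Angluin and Laird (1988)), or when the labels are collected by randomized response (Warner (1965)).

Much is known for particular kinds of procedures. Kearns (1998) treats algorithms based on statistical queries. Natarajan, Dhillon, Ravikumar and Tewari (2013) and van Rooyen and Williamson (2018) correct the loss in empirical risk minimization. Cannings, Fan and Samworth (2020) study nearest neighbors, support vector machines and discriminant analysis. For a fixed $\mu$, minimax $L_2$ rates can also be approached through metric entropy (Yang (1999)).

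For arbitrary procedures, the closest work we know is Hopkins, Kane, Lovett and Mahajan (2022). To pass from realizable to agnostic learning, they run a procedure on all possible labelings of a sample and choose among the outputs. In our setting this gives $2^m$ candidates, and hence a penalty of order $m/n$ for estimation and $(m/n)^{1/2}$ for classification. We show that the correct penalties are the squares of these.

Our method has two steps. The first turns many heavily modified observations into the equivalent of fewer lightly modified ones. It joins the unbiased correction of Warner (1965) with the variance reduction of U-statistics (Hoeffding (1948); see Buja and Stuetzle (2006) for bagging), and is related to the $\chi^2$ comparison of channels in Makur and Polyanskiy (2018). The second step removes the light noise by combining the estimators computed on all half-samples. Looking for an uncorrupted subsample is an old device in robust estimation (Fischler and Bolles (1981), Kearns and Li (1993)). The optimal penalty comes from using the two steps together.

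Section 2 describes the method and Section 3 gives upper and lower risk bounds. Minimax rates are treated in Section 4 and classification in Section 5. Section 6 presents the example behind the lower bounds. All proofs are in Section 7.

## 2. Method of Conversion

Estimators are taken to be jointly measurable with values in $[0,1]$. Truncation to this range never increases the risk.

**A. Trading sample size for noise.** For $\rho\le\sigma\le1$, put
$$g_\sigma=\sigma f+\frac{1-\sigma}2,\qquad T_i^\sigma=\frac12+\frac\sigma\rho\Big(\widetilde Y_i-\frac12\Big).$$
Then $E(T_i^\sigma\mid X_i)=g_\sigma(X_i)$. Let $\phi$ be a bounded function of $M$ labeled observations. Extend it to real labels by
$$\phi\big((x_i,t_i)_{i\le M}\big)=\sum_{y\in\{0,1\}^M}\phi\big((x_i,y_i)_{i\le M}\big)\prod_{i\le M}t_i^{y_i}(1-t_i)^{1-y_i}.$$
This is the unique extension that is affine in each label. Given $N\ge M$ modified observations, let $U_N^\sigma\phi$ be the average of $\phi((X_{i_1},T^\sigma_{i_1}),\ldots,(X_{i_M},T^\sigma_{i_M}))$ over all $M$-tuples of distinct indices.

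We use either $\sigma=1$ or the value $\sigma(M,N)\in[\rho,1)$ that solves
$$\frac{M\sigma^2}{1-\sigma^2}=\frac{N\rho^2}{1-\rho^2}.\tag{1}$$
Since $(1-\sigma^2)/\sigma^2\ge2(1-\sigma)$, the flip probability corresponding to the latter satisfies
$$\tau=\frac{1-\sigma(M,N)}2\le\frac{M(1-\rho^2)}{4N\rho^2}.\tag{2}$$

**B. Mixing.** Let $\{f_\theta\}$ be a countable list of $[0,1]$-valued functions with prior probabilities $\pi_\theta$. Given $s$ modified observations, define probabilities
$$W_{\theta,i}\propto\pi_\theta\exp\Big\{-\frac{\rho^2}2\sum_{l\le i}\big(T_l^1-f_\theta(X_l)\big)^2\Big\},\qquad0\le i\le s.$$
The *mixture* of the list is $\bar f=(s+1)^{-1}\sum_{i=0}^s\sum_\theta W_{\theta,i}f_\theta$. This is the squared-loss form of Yang's combining rule.

**C. The combined procedure.** Let $\{\delta_j,j\ge1\}$ be procedures intended for genuine labels, with $\delta_j$ producing $\hat f_{j,m}$ at sample size $m$. For $n\ge6$, let $\lambda_{j,m}\ge0$, $j\ge1$, $1\le m\le n/6$, be weights with sum one. Split the $n$ modified observations into parts I, II and III of sizes $N$, $s$ and $s$, where $s=\lfloor n/3\rfloor$.

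- *Step 1.* Fix $(j,m)$. For any $z\in(\mathcal X\times\{0,1\})^{2m}$, compute $\hat f_{j,m}$ on each of the $\binom{2m}m$ half-samples of $z$. Mix these functions on part II with the uniform prior, and denote the value of the result at $x$ by $\phi_x(z)$.
- *Step 2.* With $\sigma=\sigma(2m,N)$, compute $U_N^\sigma\phi_x$ on part I. Truncate it to $[0,1]$ to get $\tilde f_{j,m}(x)$.
- *Step 3.* Mix the $\tilde f_{j,m}$ on part III with prior $\lambda_{j,m}$.

Call the resulting procedure $\delta^\ddagger$. It requires no knowledge of $\mu$.

## 3. Risk Bounds

**A. Risks to be compared.** Let $\|\cdot\|$ be the $L_2(\mu)$ norm. Write $R(f;m;\delta)=E\|f-\hat f_m\|^2$ for the risk of a procedure given $m$ genuine observations, and $\widetilde R(f;n;\delta)$ for the risk in estimating the same $f$ from $n$ modified ones. The dependence on $\mu$ is suppressed. Put
$$u_{m,n}=\frac{m\sqrt{1-\rho^2}}{\rho^2n}.$$

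**B. Conditional probabilities away from 0 and 1.** In this case Section 2.A alone suffices. For $0<A<1/2$, let
$$V_A=1+\frac{1-\rho^2}{4\rho^2A(1-A)}.$$

**Theorem 1.** *Let $\delta$ be any procedure and let $n\ge V_Am$. For every $\mu$ and every $f$ with $A\le f\le1-A$, the estimator $x\mapsto U_n^1\hat f_m(x;\cdot)$ has at each $x$ the same mean as $\hat f_m(x;Z^m)$ and no larger variance. In particular, its risk is at most $R(f;m;\delta)$.*

**Remark.** The factor $V_A$ cannot be reduced. For constant $f\equiv t$, the sample mean has risk $t(1-t)/m$, while a modified observation has Fisher information $1/\{t(1-t)V_t\}$. The claim follows from the local asymptotic minimax theorem (van der Vaart (1998, Section 8.7)) at points $t$ slightly above $A$.

**C. Arbitrary conditional probabilities.** Our main result needs no boundedness condition.

**Theorem 2.** *For any procedures and weights, and for every $f$ and $\mu$,*
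$$\widetilde R(f;n;\delta^\ddagger)\le\inf_{j\ge1,\ m\le n/6}\Big(R(f;m;\delta_j)+40\,u_{m,n}^2+\frac6{\rho^2n}\log\frac1{\lambda_{j,m}}\Big).\tag{3}$$

The risks on the right are at $f$ itself and have coefficient one. The last term is the usual price of adaptation, and it vanishes when a single estimator is converted. The middle term is the price of the modification. No method avoids it, even if $\mu$ is known.

**Theorem 3.** *Let $\mu$ be uniform on $[0,1]$, $m\ge1$ and $\rho^2n\ge1$. There is a procedure $\delta$ such that every procedure $\delta'$ based on modified observations satisfies*
$$\sup_f\big\{\widetilde R(f;n;\delta')-R(f;m;\delta)\big\}\ge10^{-6}\min(1,u_{m,n}^2).$$

**Remarks.** 1. Thus, for $m\le n/6$ and $\rho^2n\ge1$, the worst-case cost of conversion is $\min(1,u_{m,n}^2)$ up to absolute constants.

2. The procedure $\delta^\ddagger$ is not computationally efficient. An efficient conversion for all procedures is not to be expected. Applied to Gaussian elimination, it would learn parities with noise, for which no polynomial-time method is known (see Blum, Kalai and Wasserman (2003)).

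## 4. Minimax Rates after Modification

Let $\mathcal P$ be any family of pairs $(f,\mu)$. Let $R(\mathcal P;n)$ and $\widetilde R(\mathcal P;n)$ be its minimax risks with genuine and with modified labels. For a class $\mathcal F$ of functions on $[0,1]$, the same notation refers to the uniform $\mu$. In statements about rates, $\rho$ is fixed and $c>0$ does not depend on $n$.

If $\mathcal F$ is convex and contains $1/2$, then $g\in\mathcal F$ and $\widetilde R(\mathcal F;n)\le\rho^{-2}R(\mathcal F;n)$, as in Yang (2000). The next theorem describes what can happen in general.

**Theorem 4.** (i) *Let $\{\mathcal P_j,j\ge1\}$ satisfy $R(\mathcal P_j;n)=O(n^{-\alpha_j})$, with $0<\alpha_j\le2$. Then a single procedure based on modified labels has maximum risk $O(n^{-2\alpha_j/(2+\alpha_j)})$ over $\mathcal P_j$ for every $j$.*

(ii) *For each $0<\alpha\le2$ there is a class with $R(\mathcal F;n)=O(n^{-\alpha})$ and $\widetilde R(\mathcal F;n)\ge cn^{-2\alpha/(2+\alpha)}$ for all $n$.*

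(iii) *For each $0<\alpha<1$ there is a convex class with $R(\mathcal F;n)=O(n^{-\alpha})$ and $\widetilde R(\mathcal F;n)\ge c(n\log n)^{-2\alpha/(2+\alpha)}$ for all $n\ge2$.*

For instance, the rate $1/n$ can deteriorate to $n^{-2/3}$, and no further. By (iii), convexity alone does not improve the exponent.

The range $\alpha\le2$ is the natural one. Two functions at distance $\epsilon$ cannot be reliably told apart from $1/(2\epsilon)$ observations, so a class with arbitrarily close pairs cannot have risk $o(n^{-2})$.

## 5. Consequences for Classification

Let $\kappa^*=I_{\{f\ge1/2\}}$ be the Bayes rule. For a function $\kappa$ with values in $[0,1]$, put
$$\mathcal E(\kappa)=\int|2f-1|\,|\kappa-\kappa^*|\,d\mu.$$
For a classifier, this is the excess of its error probability over the Bayes error. Write $r(f;m;\kappa)$ and $\widetilde r(f;n;\kappa)$ for its expectation under genuine and modified training data. Write $r(\mathcal P;n)$ and $\widetilde r(\mathcal P;n)$ for the minimax risks.

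**Theorem 5.** *Let $\kappa$ be any classifier based on $m$ genuine observations, and let $n\ge6m$. There are classifiers $\kappa'$ and $\kappa''$ based on $n$ modified observations such that, for every $f$ and $\mu$,*
$$\widetilde r(f;n;\kappa')\le4\,r(f;m;\kappa)+24\,u_{m,n},\tag{4}$$
$$\widetilde r(f;n;\kappa'')\le32\,r(f;m;\kappa)+2\exp\{-\rho^2n/(72m^2)\}.\tag{5}$$

These are not plug-in bounds, and they apply even when $f$ cannot be estimated consistently. The second is useful for rates faster than $1/n$, such as those in Audibert and Tsybakov (2007).

Points where $f$ is near 0 or 1 are easy to classify (cf. Yang (2000), Remark 2 after Theorem 2). One might therefore guess that the modification is harmless for classification. It is not.

**Theorem 6.** (i) *If $r(\mathcal P;n)=O(n^{-\gamma})$, then $\widetilde r(\mathcal P;n)$ is $O(n^{-\gamma/(1+\gamma)})$ for $0<\gamma\le1$, and $O((n/\log n)^{-\gamma/2})$ for $\gamma>1$.*

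(ii) *For each $\gamma>0$ there is a class with $r(\mathcal F;n)=O(n^{-\gamma})$ and $\widetilde r(\mathcal F;n)\ge cn^{-\gamma/(1+\min(\gamma,1))}$ for all $n$.*

The bounds match for $\gamma\le1$. For $\gamma>1$ a logarithmic gap remains.

The polynomial loss comes from values of $f$ that are close to 0 or 1 without being equal to them. With deterministic labels the cost is at most polylogarithmic. We do not claim that the power of the logarithm below is optimal.

**Proposition 1.** *Let $\kappa$ be any classifier based on $m$ genuine observations, and let $0<\epsilon\le1/2$. There is a classifier using at most $Cm\rho^{-2}\log^2(1/\epsilon)$ modified observations, $C$ an absolute constant, whose risk is at most $13\epsilon$ whenever $f$ is $\{0,1\}$-valued and $r(f;m;\kappa)\le\epsilon$.*

## 6. An Example with Rare Informative Labels

Let $\mu$ be uniform on $[0,1]$, let $d\ge1$, and let $0<a,h\le1/2$. Divide the middle third of $[0,1]$ into equal cells $J_1,\ldots,J_d$, and the last third into equal cells $J'_1,\ldots,J'_d$. For $\omega\in\{0,1\}^d$, define
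$$f_\omega=\begin{cases}a&\text{on the first third},\\ a\omega_i&\text{on }J_i,\\ 1/2+h(\omega_i-1/2)&\text{on }J'_i.\end{cases}$$
Call this class $\mathcal G(d,a,h)$.

With genuine labels, let $\hat\omega_i=1$ if a label 1 is seen in $J_i$, and $\hat\omega_i=0$ otherwise. This is always correct when $\omega_i=0$. When $\omega_i=1$, it is correct with probability
$$t=1-\{1-a/(3d)\}^m.\tag{6}$$
So about $d/a$ observations reveal most of $\omega$, and with it the Bayes rule on the last third.

After modification, the informative labels are hidden among flipped ones. The $\chi^2$ divergence of the law of one modified observation under $\omega_i=1$ from its law under $\omega_i=0$, the other coordinates being fixed, is
$$\frac{\rho^2}{3d}\Big(\frac{4a^2}{1-\rho^2}+\frac{4h^2}{1-\rho^2h^2}\Big)\le\frac{2\rho^2}d\Big(\frac{a^2}{1-\rho^2}+h^2\Big).\tag{7}$$
For $h\le a$ and fixed $\rho$, about $d/a^2$ observations are now needed.

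## 7. Proofs of the Results

We begin with three lemmas.

**Lemma 1.** *Suppose that either* (a) *$\sigma=1$, $A\le f\le1-A$ and $N\ge V_AM$, or* (b) *$\sigma=\sigma(M,N)$ and $f$ is arbitrary. Let $Z'=(Z'_1,\ldots,Z'_M)$ be an i.i.d. sample with feature distribution $\mu$ and conditional probability $g_\sigma$. Then $U_N^\sigma\phi$ has the same mean as $\phi(Z')$ and no larger variance. Hence, for every constant $b$,*
$$E(U_N^\sigma\phi-b)^2\le E(\phi(Z')-b)^2.\tag{8}$$

**Proof.** Write $p=g_\sigma$ and $T=T^\sigma$. Since $(T-1/2)^2=\sigma^2/(4\rho^2)$,
$$\mathrm{Var}(T\mid X)=p(1-p)+(\sigma^2/\rho^2-1)/4.$$
In case (a), this is at most $V_A\,p(1-p)$. In case (b), $p(1-p)\ge(1-\sigma^2)/4$, so it is at most $p(1-p)$ times
$$1+\frac{\sigma^2-\rho^2}{\rho^2(1-\sigma^2)}=\frac{\sigma^2(1-\rho^2)}{\rho^2(1-\sigma^2)}=\frac NM.$$
Let $(X,Y')$ have the law of $Z_1'$. In both cases, every bounded function of the form $\psi(x,y)=b_0(x)+b_1(x)y$ therefore satisfies
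$$E\psi(X,T)=E\psi(X,Y'),\qquad E\psi(X,T)^2\le\frac NM\,E\psi(X,Y')^2.\tag{9}$$

We may assume $\phi$ is symmetric. Symmetrization leaves $U_N^\sigma\phi$ and $E\phi(Z')$ unchanged and does not increase $\mathrm{Var}\,\phi(Z')$. Consider the Hoeffding decomposition under the law of $Z'$:
$$\phi(z)=E\phi(Z')+\sum_{k=1}^M\sum_{|S|=k}\phi_k(z_S),\qquad\mathrm{Var}\,\phi(Z')=\sum_{k=1}^M\binom Mkv_k.$$
Here each $\phi_k$ is bounded and symmetric, it integrates to zero in each argument, and $v_k=E\phi_k(Z'_1,\ldots,Z'_k)^2$. With the $\phi_k$ defined by the usual integrals, the decomposition and the zero-integral property hold at every point with binary labels. By uniqueness of the affine extension, they hold for real labels too.

By the first relation in (9), $\phi_k$ also integrates to zero in each argument under the law of $(X,T)$. By the second, applied to one argument at a time, its second moment under that law is at most $(N/M)^kv_k$.

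A given $k$-subset of $\{1,\ldots,N\}$ lies in a fraction $\binom Mk/\binom Nk\le(M/N)^k$ of the $M$-subsets. Thus
$$U_N^\sigma\phi=E\phi(Z')+\sum_{k=1}^M\frac{\binom Mk}{\binom Nk}\sum_{S\subset\{1,\ldots,N\},\,|S|=k}\phi_k\big((X_i,T_i)_{i\in S}\big).$$
The terms of the double sum have mean zero and are uncorrelated. It follows that
$$\mathrm{Var}\,U_N^\sigma\phi\le\sum_{k=1}^M\frac{\binom Mk^2}{\binom Nk}\Big(\frac NM\Big)^kv_k\le\sum_{k=1}^M\binom Mkv_k.\qquad\square$$

The next lemma is standard (see Juditsky, Rigollet and Tsybakov (2008) and Cesa-Bianchi and Lugosi (2006)). We include the proof for the form needed here. For a set $B$ of indices, $\mathrm{av}_B$ denotes the average under $\pi$ conditioned on $B$.

**Lemma 2.** *Let $\pi(B)>0$.*

(a) *The mixture of Section 2.B satisfies*
$$E\|\bar f-f\|^2\le\mathrm{av}_B\|f_\theta-f\|^2+\frac{2\log(1/\pi(B))}{\rho^2(s+1)}.$$

(b) *For fixed classifiers $\kappa_\theta$ and $\eta>0$, form $\bar\kappa$ in the same way, using $W_{\theta,i}\propto\pi_\theta\exp(-\eta\sum_{l\le i}I_{\{\kappa_\theta(X_l)\ne\widetilde Y_l\}})$. Then*
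$$E\,\mathcal E(\bar\kappa)\le\mathrm{av}_B\,\mathcal E(\kappa_\theta)+\frac{\log(1/\pi(B))}{\rho\eta(s+1)}+\frac\eta{8\rho}.$$

**Proof.** Add an independent observation with index $s+1$. Let $\ell_{\theta,i}$ be the loss of candidate $\theta$ on observation $i$, and take $\eta=\rho^2/2$ in (a). Telescoping and Jensen's inequality give
$$-\sum_{i=0}^s\log\sum_\theta W_{\theta,i}e^{-\eta\ell_{\theta,i+1}}=-\log\sum_\theta\pi_\theta e^{-\eta\sum_{i\le s+1}\ell_{\theta,i}}\le\log\frac1{\pi(B)}+\eta\,\mathrm{av}_B\sum_{i\le s+1}\ell_{\theta,i}.\tag{10}$$

In (a), $|T^1-v|\le1/\rho$ for $v\in[0,1]$, so $v\mapsto e^{-\eta(T^1-v)^2}$ is concave on $[0,1]$. The $i$th term on the left of (10) is therefore at least $\eta\{T^1_{i+1}-\sum_\theta W_{\theta,i}f_\theta(X_{i+1})\}^2$. Take expectations, use $E(T^1\mid X)=f(X)$, and apply convexity of the squared norm.

In (b), Hoeffding's lemma shows that the $i$th term is at least $\eta\sum_\theta W_{\theta,i}\ell_{\theta,i+1}-\eta^2/8$. Also, $E\ell_{\theta,i}$ equals $\rho\,\mathcal E(\kappa_\theta)$ plus a constant free of $\theta$, and $\mathcal E$ is affine on $[0,1]$-valued functions. Taking expectations gives the result. $\square$

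The third lemma is a form of Assouad's argument. Its asymmetric prior plays the role of the constrained risk inequality of Brown and Low (1996).

**Lemma 3.** *Let $f_\omega=f^\circ+\sum_{i\le d}\omega_i\psi_i$, $\omega\in\{0,1\}^d$, where the $\psi_i$ have disjoint supports. Suppose that, for each $i$, the $\chi^2$ divergence of one modified observation under $\omega_i=1$ from that under $\omega_i=0$ is at most $1/(4n)$. Let the $\omega_i$ be independent Bernoulli($q$), with $q\le1/2$. Then every estimator based on $n$ modified observations has average risk at least $(q-4q^2)\sum_i\|\psi_i\|^2$. If $q=1/2$, every guess of $\omega_i$ is wrong with probability at least $1/4$.*

**Proof.** Fix the coordinates other than $\omega_i$, and let $p_0$ and $p_1$ be the two densities of the sample. Then $\int p_1^2/p_0\le e^{1/4}<2$. The total variation distance is thus at most $1/2$, which proves the last claim.

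The smallest mean squared error for estimating $\omega_i$ is
$$q-\int\frac{q^2p_1^2}{(1-q)p_0+qp_1}\ge q-4q^2.$$
Projecting an estimator onto $f^\circ+\mathrm{span}\{\psi_i\}$ proves the first claim. $\square$

**Proof of Theorem 1.** Apply Lemma 1(a) with $\phi=\hat f_m(x;\cdot)$. Take $b=f(x)$ in (8) and integrate over $x$. $\square$

**Proof of Theorem 2.** Fix $(j,m)$ and write $u=u_{m,n}$. We have $N\ge n/3\ge2m$ and $s+1\ge n/3$. By (2) with $M=2m$,
$$\tau\le\tfrac32u,\qquad m\tau\le\tfrac32\rho^2nu^2.$$

Conditionally on part II, apply Lemma 1(b) to $\phi_x$ with $b=f(x)$. Integration gives
$$E\|\tilde f_{j,m}-f\|^2\le E\int\{\phi_x(Z')-f(x)\}^2\mu(dx).\tag{11}$$
Here $Z'$ is independent of part II. We may generate it from $2m$ genuine observations by flipping each label with probability $\tau$, independently of those observations.

Let $K$ be the number of flips, and let $B$ be the set of half-samples containing no flip. Markov's inequality gives
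$$P(K>m)\le\frac{EK(K-1)}{m(m+1)}\le4\tau^2\le9u^2.\tag{12}$$
If $K\le m$, the uniform prior gives $B$ the mass
$$\pi(B)=\frac{\binom{2m-K}m}{\binom{2m}m}=\frac{\binom mK}{\binom{2m}K}\ge(2e)^{-K},$$
where for $K\ge1$ we used $\binom mK\ge(m/K)^K$ and $\binom{2m}K\le(2em/K)^K$. Hence
$$E\big[\log(1/\pi(B))\,I_{\{K\le m\}}\big]\le2m\tau\log(2e)\le5.1\,\rho^2nu^2.\tag{13}$$

Given the positions of the flips, each half-sample in $B$ consists of $m$ i.i.d. genuine observations. The estimator computed from it therefore has conditional risk $R(f;m;\delta_j)$. On $\{K\le m\}$, apply Lemma 2(a) conditionally on $Z'$ and the flips. On $\{K>m\}$, bound the loss by 1. From (11)–(13),
$$E\|\tilde f_{j,m}-f\|^2\le R(f;m;\delta_j)+\frac6{\rho^2n}\cdot5.1\,\rho^2nu^2+9u^2\le R(f;m;\delta_j)+40u^2.$$
Finally, apply Lemma 2(a) to Step 3, conditionally on parts I and II, with the set $\{(j,m)\}$. This yields (3). $\square$

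**Proof of Theorem 3.** Put $\nu=\rho^2n$ and $u=\min(1,u_{m,n})$. Consider $\mathcal G(d,a,h)$ with
$$d=\lceil\nu u^2\rceil,\qquad h=\tfrac14\sqrt{d/\nu},\qquad a=h\sqrt{1-\rho^2}.$$
Since $\nu\ge1$, we have $d\le2\nu$, and so $u/4\le h\le1/2$. The right side of (7) equals $1/(4n)$. Thus Lemma 3 applies, with $D=\sum_i\|\psi_i\|^2=(a^2+h^2)/3$.

Let $\delta$ return $f_{\hat\omega}$, with $\hat\omega$ as in Section 6. Under the Bernoulli($q$) prior, its average risk is $Dq(1-t)$, where $t$ is given by (6). Take $q=t/8$. By Lemma 3, the average of $\widetilde R(f_\omega;n;\delta')-R(f_\omega;m;\delta)$ is at least
$$D(qt-4q^2)=Dt^2/16\ge h^2t^2/48.$$
Now $t\ge\frac12\min\{1,ma/(3d)\}$ and $ma\ge u\nu h$. Therefore
$$ht\ge\tfrac12\min\{h,\ u\nu h^2/(3d)\}\ge u/96.$$
Since $48\cdot96^2<10^6$, the theorem follows. $\square$

**Proof of Theorem 5.** For (4), repeat Steps 1 and 2 with $\kappa$ in place of $\hat f_{j,m}$. In Step 1, use the mixture of Lemma 2(b) with $\eta=8\rho u$, where $u=u_{m,n}$. Arguing as for Theorem 2, and using (12) and (13), we get
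$$E\,\mathcal E(\phi_\cdot(Z'))\le r(f;m;\kappa)+\frac{3\cdot5.1\,\rho^2nu^2}{8\rho^2un}+u+\min(1,9u^2)\le r(f;m;\kappa)+6u.$$
Let $\kappa'(x)=1$ if and only if $U_N^\sigma\phi_x\ge1/2$. By Markov's inequality and (8),
$$P\{\kappa'(x)\ne\kappa^*(x)\}\le4E\{U_N^\sigma\phi_x-\kappa^*(x)\}^2\le4E|\phi_x(Z')-\kappa^*(x)|.\tag{14}$$
Multiplying by $|2f(x)-1|$ and integrating gives (4).

For (5), let $N=\lceil8m^2/\rho^2\rceil\le9m^2/\rho^2$, and form $L=\lfloor n/N\rfloor$ disjoint blocks of size $N$. If $L=0$, the bound exceeds one and there is nothing to prove. Otherwise, take $\sigma=\sigma(m,N)$, threshold $U_N^\sigma\kappa(x;\cdot)$ at $1/2$ in each block, and let $\kappa''(x)$ be the majority vote.

Let $e(x)=P\{\kappa(x;Z^m)\ne\kappa^*(x)\}$. By (2), the probability of any flip in a sample $Z'$ of size $m$ is at most $m\tau\le1/32$. As in (14), each vote is wrong with probability at most $4\{e(x)+1/32\}$. If $e(x)\le1/32$, this is at most $1/4$, and by Hoeffding's inequality the majority is wrong with probability at most $e^{-L/8}$. So for every $x$,
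$$P\{\kappa''(x)\ne\kappa^*(x)\}\le32e(x)+e^{-L/8}.$$
Integrate against $|2f-1|\,d\mu$ and use $L\ge\rho^2n/(9m^2)-1$. $\square$

**Proof of Theorems 4 and 6.** *Upper bounds.* For Theorem 4(i), let $\delta_j$ have maximum risk $O(m^{-\alpha_j})$ over $\mathcal P_j$. In (3), put weight $2^{-j}$ on the pair $(j,m)$ with $m=\lfloor\min(n^{2/(2+\alpha_j)},n/6)\rfloor$. Since $\alpha_j\le2$, all three terms are $O(n^{-2\alpha_j/(2+\alpha_j)})$.

For Theorem 6(i) with $\gamma\le1$, use (4) with $m$ of order $n^{1/(1+\gamma)}$. For $\gamma>1$, use (5) with $m$ a sufficiently small multiple of $(n/\log n)^{1/2}$.

*The class for Theorems 4(ii) and 6(ii).* Given $\gamma>0$, let $\gamma'=\min(\gamma,1)$. For $k\ge1$, set
$$a_k=4^{-k},\qquad m_k=a_k^{-1/\gamma'},\qquad h_k=m_k^{-\gamma},\qquad d_k=\lceil a_km_k\rceil.$$
Then $h_k\le a_k$ and $1\le a_km_k\le d_k\le2a_km_k$. Let $\mathcal F=\bigcup_k\mathcal G(d_k,a_k,h_k)$.

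First consider $m$ genuine observations. Let $Q$ be the number of labels 1 in the first third of $[0,1]$. If $Q>0$, choose $\hat k$ so that $a_{\hat k}/2<3Q/m\le2a_{\hat k}$, taking $\hat k=1$ if $3Q/m>1/2$. Return the member $f_{\hat\omega}$ of the class of level $\hat k$. If $Q=0$, put $\hat k=\infty$ and return the function equal to 0 on the first two thirds and $1/2$ on the last.

Suppose $f$ has level $k$, and put $y=m/m_k$. The count $Q$ is binomial with mean $ma_k/3\ge y/3$, so Chernoff's bounds give $P(\hat k\ne k)\le2e^{-y/24}$. By (6), the estimate $\hat\omega_i$ computed at level $k$ is wrong with probability at most $e^{-y/6}$. The plug-in classifier agrees with the Bayes rule on the first two thirds. Its risk is therefore at most
$$h_ke^{-y/24}=m^{-\gamma}y^\gamma e^{-y/24}=O(m^{-\gamma}),$$
uniformly over $\mathcal F$.

Now let $\gamma\le1$, so that $a_k=h_k=m^{-\gamma}y^\gamma$. The event $\hat k=k$ contributes at most $a_k^2e^{-y/6}$ to the squared $L_2$ risk. We always have $|\hat f-f|\le a_k+6Q/m$, and $EQ^4\le C(ma_k+1)^4$. By the Cauchy–Schwarz inequality, the event $\hat k\ne k$ contributes at most $C(a_k+1/m)^2e^{-y/48}$. Hence $R(\mathcal F;m)=O(m^{-2\gamma})$.

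Next consider $n$ modified observations. At level $k$, the bound (7) is at most $4\rho^2(1-\rho^2)^{-1}m_k^{-1-\gamma'}$. Take the smallest $k$ for which this is at most $1/(4n)$. Then $m_k=O(n^{1/(1+\gamma')})$. On $J'_i$ we have $\kappa^*=\omega_i$ and $|2f-1|=h_k$. Lemma 3 gives
$$\widetilde r(\mathcal F;n)\ge h_k/12\ge cn^{-\gamma/(1+\gamma')},$$
which proves Theorem 6(ii). The plug-in inequality $\mathcal E(I_{\{\hat f\ge1/2\}})\le2\|\hat f-f\|$ implies $\widetilde R(\mathcal F;n)\ge\widetilde r(\mathcal F;n)^2/4$. Taking $\gamma=\alpha/2$ proves Theorem 4(ii).

*The class for Theorem 4(iii).* Now set
$$w_k=\frac1{k(k+1)},\qquad m_k=2^k,\qquad a_k=(m_k^{-\alpha}/w_k)^{1/2},\qquad d_k=\lceil m_kw_ka_k\rceil.$$
Use only $k\ge k_0$, where $k_0$ is so large that $a_k\le1/2$ and $m_kw_ka_k\ge1$ for all such $k$. Take disjoint intervals $I_k\subset[0,1]$ of lengths $w_k$, and divide $I_k$ into $d_k$ equal cells. Let $\mathcal F$ consist of the functions that are constant on each cell, have values in $[0,a_k]$ on $I_k$, and vanish elsewhere. This class is convex.

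Given $m$ genuine observations, treat the intervals separately. If $m_k\le m$, estimate $f$ on each cell of $I_k$ by the number of labels 1 in it, divided by $m$ times its length. The risk on $I_k$ is then at most $a_kd_k/m\le2m_k^{1-\alpha}/m$. If $m_k>m$, estimate by zero, at a cost of at most $w_ka_k^2=m_k^{-\alpha}$. Since $0<\alpha<1$, the total is $O(m^{-\alpha})$.

For modified observations, apply Lemma 3 with $f^\circ=0$ and with $\psi_i$ equal to $a_k$ times the indicator of the $i$th cell of $I_k$. The $\chi^2$ divergence is
$$\frac{4\rho^2w_ka_k^2}{(1-\rho^2)d_k}\le\frac{4\rho^2(k+1)}{1-\rho^2}\,m_k^{-1-\alpha/2}.$$
This is at most $1/(4n)$ for some $k\ge k_0$ with $m_k=O((n\log n)^{2/(2+\alpha)})$. With $q=1/8$, we obtain $\widetilde R(\mathcal F;n)\ge m_k^{-\alpha}/16$. $\square$

**Proof of Proposition 1.** For $\{0,1\}$-valued $f$, every classifier satisfies $\mathcal E(\kappa)=\mu\{\kappa\ne f\}=\|\kappa-f\|^2$. We construct classifiers $\kappa_0\equiv0,\kappa_1,\ldots$, with risks $r_0,r_1,\ldots$.

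Given $\kappa_i$, take $m$ new feature vectors and run $\kappa$ on each of their $2^m$ labelings. Give a labeling the prior weight $\epsilon^k(1-\epsilon)^{m-k}$, where $k$ is the number of its disagreements with $\kappa_i$. For the true labeling, $Ek=mr_i$. The expected logarithm of its reciprocal weight is therefore at most $mr_i\log(1/\epsilon)+2m\epsilon$.

Mix these classifiers as in Section 2.B on $s=\lceil16m\rho^{-2}\log(1/\epsilon)\rceil$ new modified observations. Threshold the mixture at $1/2$ to get $\kappa_{i+1}$. Thresholding multiplies the squared error by at most 4, so Lemma 2(a) gives
$$r_{i+1}\le4\epsilon+\frac{8m\{r_i\log(1/\epsilon)+2\epsilon\}}{\rho^2(s+1)}\le\frac{r_i}2+6\epsilon.$$
After $\lceil\log_2(1/\epsilon)\rceil$ rounds, the risk is at most $13\epsilon$. Each round uses $m+s$ observations. $\square$

## References

Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning* **2**, 343-370.

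Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608-633.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* **50**, 506-519.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statist. Sinica* **16**, 323-351.

Cannings, T. I., Fan, Y. and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika* **107**, 311-330.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Fischler, M. A. and Bolles, R. C. (1981). Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. *Comm. ACM* **24**, 381-395.

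Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Hopkins, M., Kane, D. M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. In *Proceedings of the 35th Conference on Learning Theory*.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183-2206.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**, 983-1006.

Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. *SIAM J. Comput.* **22**, 807-837.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64**, 5704-5725.

Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems* **26**.

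van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Rooyen, B. and Williamson, R. C. (2018). A theory of learning with corrupted labels. *J. Mach. Learn. Res.* **18**(228), 1-50.

Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* **60**, 63-69.

Yang, Y. (1999). Minimax nonparametric classification—part I: rates of convergence. *IEEE Trans. Inform. Theory* **45**, 2271-2284.

Yang, Y. (2000). Adaptive estimation in pattern recognition by combining different procedures. *Statist. Sinica* **10**, 1069-1089.
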